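# How Many Samples After a Failed Step? A Sharp Threshold for Gaussian-Process Trust-Region Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust-region methods for noisy derivative-free optimization typically spend on the order of $\Delta^{-4}$ measurements on an iteration of radius $\Delta$. A Gaussian process (GP) surrogate retains all earlier measurements, and it has been suggested that a few new ones after each failed step are then enough. This paper determines how many are needed when they are drawn uniformly from the trust region and the radius expands faster than it contracts. For an objective drawn from the GP, any number $n(\Delta)$ that tends to infinity as $\Delta\to0$, however slowly, drives the gradient to zero almost surely. The models need not be fully linear. In contrast, every bounded number can lead to a non-stationary limit with positive probability. For a fixed objective in the reproducing kernel Hilbert space of the squared exponential kernel, a polylogarithmic number gives stationarity along a subsequence.

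## I. INTRODUCTION

When a plant is optimized by experiment, each measurement is noisy and may cost an entire batch. The number of experiments that an algorithm demands before it moves again is therefore a basic design quantity.

Derivative-free trust-region methods are usually analyzed through fully linear models [2], whose value and gradient errors on a ball of radius $\Delta$ are $O(\Delta^2)$ and $O(\Delta)$. It is enough that this accuracy holds with a fixed probability [3]. Under noise, it still costs on the order of $\Delta^{-4}$ measurements per iteration [4]–[6]. Rinaldi, Vicente and Zeffiro [7] lower the count to $\Delta^{-2-\epsilon}$ by changing the decrease condition, and sequential tests make clear-cut acceptance decisions cheaper [8]. Common random numbers bring further savings [7], [9], but require control over the noise. For independent noise, all the guarantees we know for such methods use a negative power of $\Delta$.

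A GP surrogate accumulates data over the whole run [10]. Shukla, de Avila Ferreira, Faulwasser, Bonvin and Jones [1] study its certification as a fully linear model. They also suggest skipping the certificate in practice and adding a few points, inside or outside the trust region, after each failed iteration. They do not analyze this rule. Existing analyses of local GP optimization [11], [12] prescribe the batch sizes in advance and place the batches by experimental design. Stochastic approximation [13] needs only boundedly many measurements per step, but prescribes their spacing in advance. A trust-region method chooses the spacing itself, and may shrink it so fast that learning stops.

This danger is known in adaptive control as incomplete learning [14], [15]. The closest result is due to Kaji, Kandori and Yamamoto [16]. For a Bayesian linear regression with one regressor, they show that smooth feedback rules generically fail to learn the slope.

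The main result of this paper settles what "a few" must mean for points drawn from the trust region: **their number must tend to infinity, and any rate will do.** For example, $\log\log(1/\Delta)$ points suffice (Theorem 1), whereas no constant does (Theorem 3). Steps are accepted on the basis of two unaveraged measurements. We also bound the number of iterations (Theorem 2), and we treat fixed objectives in the reproducing kernel Hilbert space (RKHS), as assumed in [1] (Corollary 1). Unlike [4]–[8], these results require the objective to be compatible with the kernel.

Section II describes the setting and the algorithm. Section III proves convergence, Section IV treats bounded sample sizes, and Section V concludes.

## II. PRELIMINARIES

### A. Problem statement

We seek a stationary point of $f:\mathbb R^d\to\mathbb R$ from measurements $z=f(y)+\nu$ with independent errors $\nu\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. After rescaling, $\sigma=1$.

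**Assumption 1 (Objective drawn from the GP).** We have $f=m_0+h$. The nominal model $m_0\in C^2(\mathbb R^d)$ is known, is bounded below, and has a bounded Hessian. The mismatch $h$ is a centered Gaussian random element, with known kernel $K_0$, of a separable Hilbert space $\mathcal E$ of functions that embeds continuously in $C_b^2(\mathbb R^d)$. □

**Remark 1 (Standard kernels).** Take a squared exponential kernel, or a Matérn kernel of smoothness greater than $2+d/2$. Multiply it by $\psi(x)\psi(y)$, where $\psi:\mathbb R^d\to[0,1]$ is smooth and compactly supported. Then Assumption 1 holds with $\mathcal E$ a Sobolev space. The cutoff does not affect a run whose trust regions lie in $\{\psi=1\}$. Hence, for the uncut kernels, Theorem 1 and Corollary 1 hold on the event that the trust regions stay in a bounded set, and Theorem 3 holds unchanged. □

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the prior and on the data of the algorithm, but not on the sampling rule unless stated.

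### B. The GP surrogate

Let $\mathcal H$ be the RKHS of $K_0$ and let $\phi(y)=K_0(\cdot,y)$. The inclusion $\mathcal H\subset\mathcal E$ is Hilbert–Schmidt. After measurements at adaptively chosen points $y_1,\dots,y_i$, the posterior is Gaussian with mean $m^{(i)}$ and kernel
$$K^{(i)}(x,y)=\langle\phi(x),P^{(i)}\phi(y)\rangle_{\mathcal H},\qquad P^{(i)}=\Big(I+\sum_{j\le i}\phi(y_j)\otimes\phi(y_j)\Big)^{-1}.\tag{1}$$
In recursive form,
$$m^{(i)}=m^{(i-1)}+\xi_ie_i,\qquad K^{(i)}=K^{(i-1)}-e_i\otimes e_i,\qquad e_i=\frac{K^{(i-1)}(\cdot,y_i)}{\sqrt{1+K^{(i-1)}(y_i,y_i)}}.\tag{2}$$
The innovation $\xi_i$ is standard normal and independent of the past and of $y_i$. Posterior variances of derivatives of order at most two are bounded by the prior ones, hence by $C$.

A subscript $k$ refers to the start of iteration $k$. We write $\mathcal F_k$ for the history at that time, $\mathbb E_k$ for expectation given $\mathcal F_k$, and $\Sigma_k(x)$ for the posterior covariance of $\nabla f(x)$. Stationarity is measured by
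$$\chi_k(x)^2:=\mathbb E_k|\nabla f(x)|^2=|\nabla m_k(x)|^2+\operatorname{tr}\Sigma_k(x).$$
The next lemma is standard; compare [17].

**Lemma 1 (Limit of the posterior).**

1. $\sum_i\|e_i\|_{\mathcal E}^2\le C$.
2. $m_k-m_0$ converges in $\mathcal E$ almost surely, and $Z_0:=\sup_k\|m_k-m_0\|_{\mathcal E}$ satisfies $\mathbb E e^{cZ_0^2}\le C$.
3. Given $\mathcal F_\infty$, $f$ is Gaussian with the limiting mean $m_\infty$ and kernel $K_\infty$. Moreover, $\sup_x|\chi_k(x)-\chi_\infty(x)|\to0$ almost surely. □

*Proof.* Taking traces on $\mathcal E$ in (2) gives the first claim. Since $m^{(i)}-m_0$ is the conditional expectation of $h$, the second follows from martingale convergence, Fernique's theorem and Doob's inequality. The covariance operators on $\mathcal E$ decrease, so they converge in trace norm. This and the second claim give the uniform convergence. Passing to the limit in the conditional characteristic functions identifies the law given $\mathcal F_\infty$. ∎

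**Lemma 2 (Gaussian vectors are rarely small).** Let $G$ be a Gaussian vector in $\mathbb R^d$, not necessarily centered, with $\mathbb E|G|^2=s^2>0$. Then $\mathbb P(|G|\le us)\le Cu$ for $u>0$, and $\mathbb E|G|^{-p}\le(C/s)^p$ for $0<p\le1/2$. □

*Proof.* Some coordinate has mean $\mu$ and variance $v$ with $\mu^2+v\ge s^2/d$. If $v\ge\mu^2$, its density is at most $C/s$. Otherwise $|\mu|\ge cs$, and its density on $[-|\mu|/2,|\mu|/2]$ is at most $C/|\mu|$. This proves the first bound. Integration gives the second for $p=1/2$, and Jensen's inequality extends it to smaller $p$. ∎

### C. The trust-region method

Algorithm 1 uses the tests and radius updates of [4], as adopted in [1]. No model is ever certified.

---

**Algorithm 1: GP trust-region method with sampling after failure**

*Data:* $x_0$, $\Delta_0>0$, $0<\gamma_{dec}<1<\gamma_{inc}$, $0<\eta<1$, $\beta>0$, and a nonincreasing sampling rule $n:(0,\infty)\to\{1,2,\dots\}$. For $k=0,1,\dots$:

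1. **Model.** Let $m_k$ be the posterior mean given all measurements so far.
2. **Step.** Let $s_k$ minimize $m_k(x_k+s)$ over $|s|\le\Delta_k$, breaking ties lexicographically. Put $\pi_k=m_k(x_k)-m_k(x_k+s_k)$.
3. **Model test.** If $\pi_k<\beta\min\{\Delta_k,\Delta_k^2\}$, the iteration fails; go to Step 5.
4. **Ratio test.** Take one measurement $F_k^0$ at $x_k$ and one measurement $F_k^s$ at $x_k+s_k$. The iteration succeeds if $F_k^0-F_k^s\ge\eta\pi_k$ and fails otherwise.
5. **Update.** On success, set $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=\gamma_{inc}\Delta_k$. On failure, set $x_{k+1}=x_k$ and $\Delta_{k+1}=\gamma_{dec}\Delta_k$, and measure $f$ at $n(\Delta_k)$ independent uniform points of $B(x_k;\Delta_k)$.

---

**Assumption 2 (Expansion exceeds contraction).** $\gamma_{inc}\gamma_{dec}>1$. □

The reactor study in [1] uses $\gamma_{inc}=3$ and $\gamma_{dec}=0.9$, which satisfies this assumption. Fix $q\in(0,1)$ so small that $\rho_0:=\frac12(\gamma_{inc}^{-q}+\gamma_{dec}^{-q})<1$. Given $\mathcal F_k$, the difference $F_k^0-F_k^s$ is Gaussian with mean $\pi_k$. Therefore, whenever the model test is passed,
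$$\mathbb P(\text{success}\mid\mathcal F_k)\ge\tfrac12\qquad\text{and}\qquad\mathbb E_k(\Delta_k/\Delta_{k+1})^q\le\rho_0.\tag{3}$$

The next lemma uses the potential of [4], [5], with the model in place of $f$.

**Lemma 3 (Summable radii).** Let $\omega_k=\min\{\Delta_k,\Delta_k^2\}$ and $Z=\sum_k\omega_k$. Then $\mathbb Ee^{cZ}\le C$. In particular, $\Delta_k\to0$ almost surely. □

*Proof.* Put $d_k=m_{k+1}-m_k$ and $\Phi_k=m_k(x_k)+\beta\omega_k/(4\gamma_{inc}^2)$. On failure, $\Phi_{k+1}-\Phi_k\le d_k(x_k)-c\omega_k$. On success, $\pi_k\ge\beta\omega_k$ and
$$|d_k(x_k+s_k)-d_k(x_k)|\le C\min\{1,\Delta_k\}\|d_k\|_{\mathcal E}\le\tfrac12\beta\omega_k+C\|d_k\|_{\mathcal E}^2.$$
Hence $\Phi_{k+1}-\Phi_k\le d_k(x_k)-\beta\omega_k/4+C\|d_k\|^2_{\mathcal E}$. A successful iteration contains exactly two measurements, and $\Phi_k\ge\inf m_0-CZ_0$. Summation gives
$$cZ\le C+CZ_0+\sup_N\Big|\sum_{k<N}d_k(x_k)\Big|+C\sum_i\xi_i^2\|e_i\|_{\mathcal E}^2.$$
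Indexed by measurements, the first sum is a martingale with conditionally Gaussian increments of total variance at most $C$. Its supremum thus has a Gaussian tail. The second sum has a bounded exponential moment, by Lemma 1 and the bound $\mathbb Ee^{t\xi^2}\le e^{2t}$ for $0\le t\le1/4$. ∎

## III. CONVERGENCE PROOF

Assumptions 1 and 2 are in force from now on, and $g_k:=\nabla m_k(x_k)$.

The idea is as follows. If the gradient has posterior variance $\lambda$, then $n$ samples at radius $\Delta$ move $g_k$ by at least about $\lambda\sqrt n\,\Delta$. This may be far too little to correct the gradient error. For large $n$, however, it greatly exceeds $\Delta$, which is the scale of the model test. An uncertain model therefore seldom fails that test, and (3) pushes the radius up. Since the radius tends to zero, the uncertainty must vanish.

To avoid conditioning on failure, imagine that the samples of Step 5 are taken whatever the outcome of iteration $k$. Let $G$ be the gradient at $x_k$ of the resulting posterior mean. On failure, $g_{k+1}=G$. Given $\mathcal F_k$ and the sample locations, $G$ is Gaussian with mean $g_k$.

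**Lemma 4 (Effect of the samples).** Let $M\ge1$ and $0<\epsilon\le1$. Suppose that $\chi_k(x_k)\ge\epsilon$, $\Delta_k\le c\epsilon/M$ and $n(\Delta_k)\ge CM^2\epsilon^{-4}$. Then, with probability at least $1-C/M^2$ over the locations, the conditional second moment of $G$ is at least $M^2\Delta_k^2$. □

*Proof.* The claim is immediate if $|g_k|\ge\epsilon/2$. Otherwise the largest eigenvalue $\lambda$ of $\Sigma_k(x_k)$ is at least $\epsilon^2/(2d)$. Let $v$ be a corresponding unit eigenvector and put
$$u(y)=\operatorname{Cov}\big(v^\top\nabla f(x_k),f(y)\mid\mathcal F_k\big).$$
Then $\nabla u(x_k)=\lambda v$ and, by Cauchy–Schwarz, $\|\nabla^2u\|\le C\sqrt\lambda$.

Form $N=\lfloor n(\Delta_k)/2\rfloor$ pairs of sample points $(y_j,y_j')$, with measurements $(z_j,z_j')$, and let
$$T=\sum_j\operatorname{sign}\big(v^\top(y_j-y_j')\big)\,(z_j-z_j').$$
By Chebyshev's inequality, $\sum_j|v^\top(y_j-y_j')|\ge cN\Delta_k$ with probability at least $1-C/N$. For such locations,
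$$\operatorname{Cov}\big(v^\top\nabla f(x_k),T\big)\ge cN\lambda\Delta_k-CN\sqrt\lambda\,\Delta_k^2\ge cN\lambda\Delta_k.$$
On the trust region, directional derivatives have posterior standard deviation at most $\sqrt\lambda+C\Delta_k\le2\sqrt\lambda$. Thus $\operatorname{Var}T\le2N+CN^2\lambda\Delta_k^2$. Since $v^\top G$ is the conditional expectation of $v^\top\nabla f(x_k)$ given data that determine $T$,
$$\operatorname{Var}(v^\top G)\ge\frac{\operatorname{Cov}(v^\top\nabla f(x_k),T)^2}{\operatorname{Var}T}\ge c\min\{N\lambda^2\Delta_k^2,\lambda\}\ge M^2\Delta_k^2.\qquad∎$$

For $b\ge1$, call $m_k$ *$b$-smooth* if $2\beta+2\sup_x\|\nabla^2m_k(x)\|\le b$. Put $t_k=\min\{1,b\Delta_k/|g_k|\}$, with $t_k=1$ if $g_k=0$.

**Lemma 5 (Upward drift of the radius).** There are constants $p,\Gamma>0$ and $\rho<1$ such that
$$V_k:=\Delta_k^{-q}(1+\Gamma t_k^p)$$
has the following property. Let $b\ge1$, $\epsilon\in(0,1]$ and $\delta>0$ satisfy
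$$\delta\le c\epsilon/b,\qquad n(\delta)\ge Cb^2\epsilon^{-4}.\tag{4}$$
If $m_k$ is $b$-smooth, $\chi_k(x_k)\ge\epsilon$ and $\Delta_k\le\delta$, then $\mathbb E_kV_{k+1}\le\rho V_k$. □

*Proof.* Suppose first that $t_k<1$. The step $-\Delta_kg_k/|g_k|$ shows that the model test is passed. After Step 4, the updated model gradient at $x_k+s_k$ is Gaussian given $\mathcal F_k$, with a mean of norm at least $|g_k|/2$. Lemma 2 gives
$$\mathbb E_k[t_{k+1}^p;\text{ success}]\le C^pt_k^p\le\gamma_{inc}^{q/2}t_k^p,$$
once $p$ is fixed small enough. The final bound is trivial if $t_k=1$.

For any $t_k$, Lemmas 2 and 4 with $M=M_0b$ give
$$\mathbb E_k[t_{k+1}^p;\text{ failure}]\le\mathbb E_k\min\{1,b\Delta_k/|G|\}^p\le C/M_0^2+(C/M_0)^p=:\iota.$$
Consequently,
$$\Delta_k^q\,\mathbb E_kV_{k+1}\le\mathbb E_k(\Delta_k/\Delta_{k+1})^q+\Gamma\gamma_{inc}^{-q/2}t_k^p+\Gamma\gamma_{dec}^{-q}\iota.$$
The first term is at most $\rho_0$ if $t_k<1$, and at most $\gamma_{dec}^{-q}$ if $t_k=1$. Choose $\Gamma$ with $\gamma_{dec}^{-q}+\Gamma\gamma_{inc}^{-q/2}\le\Gamma\gamma_{inc}^{-q/4}$. In both cases the right-hand side is then at most
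$$\rho_0+\Gamma\gamma_{dec}^{-q}\iota+\gamma_{inc}^{-q/4}\,\Gamma t_k^p.$$
Finally, choose $M_0$ so large that $\rho_0+\Gamma\gamma_{dec}^{-q}\iota<1$. This fixes the constants in (4). ∎

**Theorem 1 (Every unbounded rule suffices).** If $n(\Delta)\to\infty$ as $\Delta\to0$, then $\nabla f(x_k)\to0$ almost surely. □

*Proof.* Fix $\epsilon\in(0,1]$ and $b\ge1$. Every sufficiently small $\delta$ satisfies (4). Given $k$, let $\tau$ be the first $j\ge k$ at which $\chi_j(x_j)<\epsilon$, or $\Delta_j>\delta$, or $m_j$ is not $b$-smooth. Since $V_j\ge\delta^{-q}$ before $\tau$, Lemma 5 implies that $\tau<\infty$ almost surely.

The variable $U_j=V_j^{-1/q}$ lies between $c\Delta_j$ and $\Delta_j$. By Jensen's inequality, $\mathbb E_jU_{j+1}\ge\rho^{-1/q}U_j$ for $k\le j<\tau$. If $\tau>k$, the stopped process is bounded by $\gamma_{inc}\delta$. Summing its expected increments gives
$$\mathbb E_k\sum_{k\le j<\tau}\Delta_j\le C_1\delta.$$
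Hence $|x_\tau-x_k|\le2C_1\delta$ with conditional probability at least $1/2$.

Let $\mathcal T_k$ be the event that, for some $j\ge k$, either $\Delta_j>\delta$, or $m_j$ is not $b$-smooth, or $\sup|\chi_j-\chi_k|>\epsilon/2$. Outside $\mathcal T_k$, the function $\chi_k$ is $Cb$-Lipschitz. If in addition $\chi_k(x_k)\ge2\epsilon$ and $|x_\tau-x_k|\le2C_1\delta$, then
$$\chi_\tau(x_\tau)\ge2\epsilon-\epsilon/2-Cb\delta\ge\epsilon$$
for small $\delta$. This contradicts the definition of $\tau$. Therefore
$$\mathbb P(\mathcal T_k\mid\mathcal F_k)\ge\tfrac12\quad\text{whenever }\chi_k(x_k)\ge2\epsilon.\tag{5}$$

Let $\Omega_b$ be the event that all models are $b$-smooth. By Lemmas 1 and 3, the indicator of $\mathcal T_k\cap\Omega_b$ tends to zero almost surely. So does its conditional expectation given $\mathcal F_k$, by Hunt's dominated convergence lemma. By Lévy's zero–one law, $\mathbb P(\Omega_b^c\mid\mathcal F_k)\to0$ on $\Omega_b$. Thus (5) forces $\chi_k(x_k)<2\epsilon$ eventually on $\Omega_b$. Letting $b\to\infty$ and $\epsilon\to0$, we obtain $\chi_k(x_k)\to0$, and hence $\chi_\infty(x_k)\to0$.

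Now condition on $\mathcal F_\infty$, which fixes the iterates. Expand $f-m_\infty=\sum_l\zeta_l\psi_l$ in $\mathcal E$, with independent standard normal $\zeta_l$. We have $\sum_l|\nabla\psi_l(x_k)|^2=\operatorname{tr}\Sigma_\infty(x_k)\to0$. The gradient of each partial sum therefore vanishes along $x_k$, while the remainders tend to zero in $C_b^1$. Since also $\nabla m_\infty(x_k)\to0$, the theorem follows. ∎

**Remark 2 (The models need not be fully linear).** Take $n(\Delta)=\lceil\log\log(e^e+1/\Delta)\rceil$. Suppose that $\operatorname{tr}\Sigma_0$ is bounded away from zero, as for a smooth nonconstant periodic stationary kernel. Since $\Delta_j\ge\gamma_{dec}^j\Delta_0$, at most $Ck\log k$ measurements precede iteration $k\ge2$. By (1), $\operatorname{tr}\Sigma_k\ge c/(k\log k)$.

Let $\alpha_k$ be the probability that $|\nabla f(x_k)-g_k|\le\kappa\Delta_k$. Lemma 2 gives $\alpha_k^2\le C_\kappa\,k\log k\;\mathbb E\omega_k$. By Lemma 3, $\sum_k\alpha_k^2/(k\log k)<\infty$, so $\liminf\alpha_k=0$. Theorem 1 thus covers models that are not $\kappa$ fully linear with probability $\alpha$, in the sense of [1], [4], for any $\kappa$ and any $\alpha>0$. □

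The growth of $n$ does enter our bound on the number of iterations.

**Theorem 2 (Iteration bound).** Let $L\ge1$, $\epsilon\in(0,1]$, $\delta\le c\epsilon/\sqrt L$ and $n(\delta)\ge CL\epsilon^{-4}$. With probability at least $1-3e^{-L}$, some $k\le CL\delta^{-2}$ satisfies $\chi_k(x_k)<\epsilon$. □

*Proof.* Take $b=C\sqrt L$, and arrange that (4) holds and $\delta<\min\{1,\Delta_0\}$. By Lemmas 1 and 3, outside an event of probability $2e^{-L}$, all models are $b$-smooth and $Z\le CL$. In that case $N_j:=\#\{i<j:\Delta_i>\delta\}\le CL\delta^{-2}$ for all $j$.

Let $\tau$ be the first $j$ at which $\chi_j(x_j)<\epsilon$ or $m_j$ is not $b$-smooth. Put $\tilde V_j=\delta^qV_j$ if $\Delta_j\le\delta$, and $\tilde V_j=\gamma_{inc}^{-q}$ otherwise. For $j<\tau$ with $\Delta_j\le\delta$, we have $\tilde V_{j+1}\le\delta^qV_{j+1}$, so $\mathbb E_j\tilde V_{j+1}\le\rho\tilde V_j$. If $\Delta_j>\delta$, then $\tilde V_{j+1}\le(1+\Gamma)\gamma_{dec}^{-q}\le C_2\rho\tilde V_j$.

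Hence $\tilde V_j\rho^{-j}C_2^{-N_j}$, stopped at $\tau$, is a nonnegative supermartingale. Also $\tilde V_j\ge\tilde V_0$. By the maximal inequality, with probability at least $1-e^{-L}$,
$$j\log(1/\rho)\le L+N_j\log C_2\quad\text{for all }j\le\tau.$$
The bound on $N_j$ now gives $\tau\le CL\delta^{-2}$. ∎

For $n(\Delta)=\lceil\Delta^{-s}\rceil$ and fixed confidence, this gives $O(\epsilon^{-\max\{2,\,8/s\}})$ iterations. The exponential tail in Theorem 2 also allows us to dispense with the randomness of $f$.

**Corollary 1 (Fixed objective in the RKHS).** Let $K_0$ be the squared exponential kernel with a cutoff as in Remark 1, and let $n(\Delta)=\lceil\log^{3d+4}(e+1/\Delta)\rceil$. For every fixed $h\in\mathcal H$, the run on $f=m_0+h$ satisfies $\liminf_k|\nabla f(x_k)|=0$ almost surely. □

*Proof.* Let $\mathbb P_h$ be the law of this run and $\mathbb P$ the law under the prior. Put
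$$I_i=\tfrac12\log\det\big(I+[K_0(y_j,y_l)]_{j,l\le i}\big),\qquad D_i=\big\langle f-m^{(i)},(P^{(i)})^{-1}(f-m^{(i)})\big\rangle_{\mathcal H}.$$
We use the likelihood identity underlying [19], [20]. The minimum over $u\in\mathcal H$ of $\|u\|_{\mathcal H}^2+\sum_{j\le i}(z_j-m_0(y_j)-u(y_j))^2$ equals $\sum_{j\le i}\xi_j^2$. The value at $u=h$ exceeds this minimum by $D_i$. On the first $i$ measurements, it follows that
$$\frac{d\mathbb P}{d\mathbb P_h}=\exp\Big(\tfrac12D_i-\tfrac12\|h\|_{\mathcal H}^2-I_i\Big).\tag{6}$$

For large $k$, the first $k$ iterations use at most $N=\lceil Ck^{3d+5}\rceil$ measurements. By [18, Theorem 5], $I_N\le C(\log k)^{d+1}$ for every design; the cutoff only lowers the determinant. Apply Theorem 2 with
$$L=(\log k)^{d+5/4},\qquad\delta=k^{-1/3},\qquad\epsilon=(CL/n(\delta))^{1/4}.$$
By (6), $d\mathbb P_h/d\mathbb P\le e^{o(L)}$ on the first $N$ measurements. With $\mathbb P_h$-probability tending to one, some $j\le k$ therefore has $\chi_j(x_j)<\epsilon$.

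The right-hand side of (6) is a $\mathbb P_h$-martingale of mean one. Hence $\max_{i\le N}D_i\le3L$ with probability tending to one. On both events, Cauchy–Schwarz gives
$$|\nabla f(x_j)|\le(1+\sqrt{3L})\,\chi_j(x_j)\le C(\log k)^{-1/16}.$$
Thus $\inf_j|\nabla f(x_j)|=0$ almost surely. The argument can be restarted at any iteration: the current posterior satisfies Assumption 1, has the same RKHS with an equivalent norm, and has no larger determinants $I_i$. ∎

## IV. CASE STUDY: A BOUNDED NUMBER OF SAMPLES

We now take "a few" literally. The hypotheses below hold for the kernels of Remark 1 when the run starts at a nominal optimum in the interior of $\{\psi=1\}$. For a constant prior mean, every point is a nominal optimum.

**Theorem 3 (No bounded rule suffices).** Let $n$ be bounded. Suppose that $x_0$ minimizes $m_0$ and maximizes $K_0(\cdot,x_0)$, that $K_0(x,y)$ depends only on $x-y$ near $(x_0,x_0)$, and that $\Sigma:=\Sigma_0(x_0)$ is positive definite. Then, with positive probability, $x_k$ converges to a point $\bar x$ with $\nabla f(\bar x)\ne0$. □

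The proof follows the posterior covariance $W$ between $f$ and $\nabla f$ at the model minimizer. In a deep well of the model, a measurement multiplies $W$ by approximately $1-a\xi$, where $a$ is small. The logarithm of this factor has negative mean. An analogous contraction underlies the scalar results of [16]. Here we must also control the random samples and the lag of the iterate behind the model minimizer.

*Proof.* Constants may now depend on $\bar n=\max n$. They do not depend on the small parameter $a>0$ unless written $C_a$.

**Part 1: A deep well.** Put $\bar m=m_0-K_0(\cdot,x_0)/a$. Then $x_0$ minimizes $\bar m$, and
$$H:=\nabla^2\bar m(x_0)=\nabla^2m_0(x_0)+\Sigma/a,\qquad\Sigma H^{-1}=aI+O(a^2).$$
Let $\Pi_x$ be the orthogonal projection of $\mathcal H$ onto the functions vanishing at $x$. The kernel $\bar K$ obtained from $P=\Pi_{x_0}$ in (1) satisfies $\bar K(\cdot,x_0)=0$. By stationarity, $f(x_0)$ and $\nabla f(x_0)$ are uncorrelated, so $x\mapsto\nabla_1\bar K(x,x)$ has Jacobian $\Sigma$ at $x_0$.

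Call a posterior $(m,P)$, with kernel $K$, *near* if $\|m-\bar m\|_{\mathcal E}\le\zeta$ and $\|P-\Pi_{x_0}\|\le\zeta$. By continuity, we can choose a ball $\mathcal B$ about $x_0$ of radius less than one, and then $\zeta>0$, so that every near posterior has these properties:

- $\|\nabla^2m-H\|\le a^3$ on $\mathcal B$, and $m$ has a unique critical point $\hat x$ in $\mathcal B$.
- The Jacobian of $x\mapsto\nabla_1K(x,x)$ is within $a^3$ of $\Sigma$ on $\mathcal B$.
- $|K|\le a^3$ on $\mathcal B\times\mathcal B$.

Define $W=\nabla_1K(\hat x,\hat x)$. Consider a measurement at $y\in\mathcal B$ that leads from one near posterior to another. With $e,\xi$ as in (2), put $u=\nabla e(\hat x)$. Then $u=W+O(a^3|W|+|y-\hat x|)$. The new model has gradient $\xi u$ at the old $\hat x$, and the new value of $\nabla_1K$ there is $W-e(\hat x)u$. By the three properties, the changes of $\hat x$ and $W$ are respectively
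$$-H^{-1}u\xi\quad\text{and}\quad-\Sigma H^{-1}u\xi,\qquad\text{up to }O\big(a^3|u|(1+|\xi|)\big).\tag{7}$$

**Part 2: One iteration.** Condition on a history with a near posterior and $B(x_k;\Delta_k)\subset\mathcal B$. Drop the index $k$ and mark iteration $k+1$ by a prime. Call the iteration *regular* if all its posteriors are near and the next trust region lies in $\mathcal B$. Put
$$r=\hat x-x,\qquad S=|W|+|r|+\Delta,\qquad Q(r)=\tfrac a2r^\top Hr.$$

The iteration has $N$ innovations, where $N$ is a stopping time with $1\le N\le\bar n+2$. Extend them to $\bar n+2$ independent standard normals $\xi_j$, and let $\Lambda=\prod_j(1+|\xi_j|)$. Let $u_j$ be the vector $u$ of the $j$th measurement, replaced by $W$ if an earlier posterior was not near. Set
$$\Xi=\sum_{j\le N}\xi_j,\qquad U=\sum_{j\le N}u_j\xi_j.$$
Then $\mathbb EU=0$ and $\mathbb E\,\Xi^2=\mathbb EN\ge1$. Induction on $j$ using (7) gives $|u_j-W|\le C(|r|+\Delta+aS\Lambda)$. Hence
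$$U=W\Xi+O\big((|r|+\Delta+aS)\Lambda^2\big).\tag{8}$$
On a regular iteration,
$$\hat x'-\hat x=-H^{-1}U+O(a^3S\Lambda^2),\qquad W'-W=-\Sigma H^{-1}U+O(a^3S\Lambda^2).\tag{9}$$

On $\mathcal B$, the eigenvalues of $a\nabla^2m$ lie in $[c,C]$. Thus
$$|s|\le C\min\{|r|,\Delta\},\qquad a\pi\ge c|r|\min\{|r|,\Delta\},\qquad Q(r)-Q(r-s)=a\pi+O(a^4|r||s|).$$
In particular,
$$\text{the model test can fail only if }|r|\le C\sqrt a\,\Delta.\tag{10}$$
Let $\tilde s=x'-x\in\{0,s\}$. Since success requires $\pi\ge\beta\Delta^2$, a sufficiently small constant $\theta>0$ gives
$$D:=Q(r)-Q(r-\tilde s)+a\theta(\Delta^2-\Delta'^2)\ge ca\Delta^2+c|r|\min\{|r|,\Delta\}\mathbf 1_{\text{success}}.\tag{11}$$

**Part 3: Contraction.** For a small constant $\epsilon>0$, define
$$R^2=|W|^2+\epsilon\big(Q(r)+a\theta\Delta^2\big).$$
Then $cR\le S\le C(\epsilon a)^{-1/2}R$. We take $a$ small relative to $\epsilon$, so that $a\le\epsilon$ and $aS\le R$.

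Expand $R'^2$ using (9) and $r'=r-\tilde s+\hat x'-\hat x$. By (11), the cross term between $\tilde s$ and $\hat x'-\hat x$ in $Q(r')$ is at most $D/2+C|\hat x'-\hat x|^2$. On a regular iteration we obtain $R'^2\le R^2+J-\epsilon D/2$, where
$$J:=-2W^\top\Sigma H^{-1}U-\epsilon a\,r^\top U+|\Sigma H^{-1}U|^2+C\epsilon a^2|U|^2+Ca^3S^2\Lambda^4.$$
This variable is defined for all outcomes, and
$$|J|\le CaRS\Lambda^4,\qquad\mathbb EJ\le Ca^2S^2.\tag{12}$$
The polynomial $T(z)=z-z^2/2+z^3/3$ satisfies $T'\ge3/4$, and $\log(1+z)\le T(z)$ for $z>-1$. On a regular iteration, therefore,
$$\log(R'^2/R^2)\le Y:=T(J/R^2)-\tfrac38\epsilon D/R^2.$$
By (12), $\mathbb E\,T(J/R^2)\le Ca^2S^2/R^2$. There are three cases.

*(a) $|r|\le\epsilon R$ and $\Delta\le\epsilon R$.* Here $S\le3R$ and $|W|^2=(1+O(\epsilon))R^2$. By (8),
$$\mathbb EJ/R^2=a^2\big(\mathbb E\,\Xi^2+O(\epsilon)\big),\qquad J/R^2=-2a\Xi+O(\epsilon a\Lambda^4).$$
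Thus $\mathbb EY\le a^2\mathbb E\,\Xi^2-2a^2\mathbb E\,\Xi^2+C\epsilon a^2$. Fix $\epsilon$ so that this is at most $-a^2/2$. From here on, constants may depend on $\epsilon$.

*(b) $\Delta>\epsilon R$.* Here $S\le C\Delta$, so (11) gives $\mathbb EY\le(Ca^2-ca)\Delta^2/R^2\le-a^2/2$ for small $a$.

*(c) $\Delta\le\epsilon R<|r|$.* Here $S\le CR$, and the model test is passed by (10). By (3) and (11), $\mathbb EY\le Ca^2-c\Delta/R$. For small $a$, this is at most $-a^2/2$ unless $\Delta<aR$.

In all cases,
$$\mathbb EY\le-a^2/2+C_3a^2\,\mathbf 1\{\text{model test passed},\ \Delta<aR\}.\tag{13}$$

**Part 4: Very small radii.** To remove the last term of (13), put
$$X=(aR/\Delta)^q,\qquad\ell=\log(1+X),\qquad w=\frac X{1+X}\mathbf 1\{\text{model test fails}\}.$$
On a regular iteration,
$$\ell'-\ell\le Y_1:=\frac{|J|}{R^2}+\frac X{1+X}\big((\Delta/\Delta')^q-1\big).$$
By (3) and (12),
$$\mathbb EY_1\le C\sqrt a+\frac w{\gamma_{dec}}-\frac{1-\rho_0}2\,\mathbf 1\{\text{model test passed},\ \Delta<aR\}.\tag{14}$$

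Set $w'=0$ if the iteration is not regular. We claim that $\mathbb Ew'\to0$ as $a\to0$, uniformly in the history.

If $\Delta\ge a^{3/4}R$, then $w'\le Ca^{q/4}$ unless $|J|>R^2$, an event of probability $O(\sqrt a)$. Suppose instead that $\Delta<a^{3/4}R$. Then $S\le CR$, and by (10), $w'>0$ requires $|r'|\le Ca^{5/4}R$. If $|r|\ge\sqrt aR$, this forces $a\Lambda^2\ge c\sqrt a$ by (9), which has probability $O(\sqrt a)$. If $|r|<\sqrt aR$, then $|H^{-1}W|\ge caR$, and (8)–(9) give
$$r'=r-\tilde s-H^{-1}W\,\Xi+O(a^{3/2}R\Lambda^2).$$
Unless $\Lambda^2>a^{-1/4}$, the sum $\Xi$ must then lie in one of two predetermined intervals of length $O(a^{1/4})$, one for each value of $\tilde s$. Now $\Xi$ is one of $\bar n+2$ Gaussian partial sums, each of variance at least one. The total probability is therefore $O(a^{1/4})$, and the claim follows.

Let $\kappa=2C_3/(1-\rho_0)$ and
$$\Psi=\log R^2+\kappa a^2(\ell+w/\gamma_{dec})\ge\log R^2.$$
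On a regular iteration, $\Psi'-\Psi\le Y^*:=Y+\kappa a^2\big(Y_1+(w'-w)/\gamma_{dec}\big)$. By (13), (14) and the claim, we can fix $a$ so that
$$\mathbb EY^*\le-a^2/4,\qquad\mathbb E(Y^*)^2\le C.\tag{15}$$
The second bound uses (12) and $0\le\epsilon D\le R^2$.

**Part 5: Entering the well and staying there.** Consider an idealized run of $k_0$ iterations. All its sample points equal $x_0$, its first innovation turns $m_0$ into $\bar m$, and its other innovations vanish. Every model test fails strictly, because $\pi_k=0$. At the end, $r=W=0$ and $\|P-\Pi_{x_0}\|\le C/k_0$.

The posterior depends continuously on the locations and innovations. For large $k_0$, the actual run therefore has the following properties with positive probability:

- $x_{k_0}=x_0$ and $R_{k_0}\le\Delta_{k_0}=\gamma_{dec}^{k_0}\Delta_0$.
- All sample points so far are within $\Delta_{k_0}$ of $x_0$.
- $\|m_{k_0}-\bar m\|_{\mathcal E}+\|P_{k_0}-\Pi_{x_0}\|\le C/k_0$.

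Condition on such a history. Below, $o(1)$ denotes deterministic quantities that vanish as $k_0\to\infty$.

Let $\tau\ge k_0$ be the first iteration that is not regular. Apply the Hájek–Rényi maximal inequality to the stopped martingale $\sum(Y_k^*-\mathbb E_kY_k^*)$. By (15), there is an event $\mathcal A$ of probability at least $3/4$ on which
$$\Psi_k\le\Psi_{k_0}+C_a-a^2(k-k_0)/8\qquad(k_0\le k\le\tau).$$
Since $\Psi_{k_0}\le\log\Delta_{k_0}^2+C$, it follows on $\mathcal A$ that
$$\Delta_k\le C_a\Delta_{k_0}e^{-a^2(k-k_0)/16}\qquad(k_0\le k\le\tau).\tag{16}$$
For large $k_0$, the trust regions of iterations $k_0,\dots,\tau+1$ thus lie in $\mathcal B$.

Let $\bar x=x_\tau$, or $\bar x=\lim x_k$ if $\tau=\infty$. By (16), all measurement points through iteration $\tau$ satisfy
$$\sum_i|y_i-\bar x|^2\le C_ak_0\Delta_{k_0}^2=o(1).$$
Hence $\sum_iu(y_i)^2\le o(1)\|u\|_{\mathcal H}^2$ for every $u\in\mathcal H$ with $u(\bar x)=0$. Restrict the supremum in
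$$\langle v,Pv\rangle_{\mathcal H}=\sup_u\Big\{2\langle v,u\rangle_{\mathcal H}-\|u\|_{\mathcal H}^2-\sum_iu(y_i)^2\Big\}$$
to such $u$. This shows that every posterior from iteration $k_0$ through iteration $\tau$ satisfies
$$(1-o(1))\Pi_{\bar x}\preceq P\preceq P_{k_0},\qquad\text{and so}\qquad\|P-\Pi_{x_0}\|=o(1).\tag{17}$$

Because $\mathcal H\subset\mathcal E$ is Hilbert–Schmidt, (2) and (17) imply that $\sum\|e_i\|_{\mathcal E}^2\le\iota$ over these iterations on $\mathcal A$, for some $\iota=o(1)$. Stop the martingale $\sum\xi_ie_i$, started at iteration $k_0$, just before this predictable sum exceeds $\iota$. By Doob's inequality, its norm stays below $\zeta/2$ with probability $1-o(1)$.

On the intersection of this event with $\mathcal A$, a finite $\tau$ would be a regular iteration, which is impossible. For large $k_0$, we thus have $\tau=\infty$, $x_k\to\bar x$ and (17) with conditional probability at least $1/2$. On that event $\Sigma_\infty(\bar x)=\Sigma+o(1)$ is positive definite. By Lemma 1, $\nabla f(\bar x)$ has a nondegenerate Gaussian law given $\mathcal F_\infty$, so it is almost surely nonzero. ∎

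**Remark 3 (One sample from a fixed ball suffices).** Theorem 3 depends on the samples lying in the trust region. If Step 5 instead draws a single uniform point from $B(x_k;1)$, then $\nabla f(x_k)\to0$ almost surely.

To see this, suppose that the gradient covariance at $x_k$ has an eigenvalue at least $\epsilon$ just before such a draw. The corresponding function $u$ from the proof of Lemma 4 has $|\nabla u(x_k)|\ge\epsilon$ and bounded $C^2$ norm. Hence $\|e_i\|_{\mathcal E}\ge c|u(y_i)|\ge c_\epsilon$ with probability at least $c_\epsilon>0$. By Lemma 1 and the conditional Borel–Cantelli lemma, only finitely many draws are of this kind.

Lemma 3 is unaffected by the change. Each $k$ is therefore followed by a first failure $k'\ge k$, with $|x_{k'}-x_k|\le C\Delta_{k'}\to0$. Thus $\Sigma_k(x_k)\to0$. The proof of Theorem 1, with $|\nabla m_k|$ in place of $\chi_k$, needs only the immediate case of Lemma 4 and gives $g_k\to0$. Its last paragraph then applies unchanged. □

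## V. CONCLUSIONS

Under the hypotheses of Theorem 3, the uncertified GP trust-region method drives the gradient to zero almost surely if and only if its sampling rule is unbounded. The threshold for convergence is thus far below the $\Delta^{-4}$ measurements associated with full linearity. The suggestion of [1] is valid with a single point from a ball of fixed size, and invalid for any fixed number of uniform points from the trust region.

These results concern the cost of one iteration, and we do not claim that a slowly growing rule minimizes the total cost. We have not treated $\gamma_{inc}\gamma_{dec}\le1$ or hyperparameters learned during the run. It also remains open whether bounded rules fail with probability one, and whether every unbounded rule works for every fixed objective in the RKHS.
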